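# The Price of Frank–Wolfe Sampling for Active Exploration in Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A very simple rule for fixed-confidence Active Exploration finds the alternative closest to the empirical means and draws the arm that this alternative moves the most. This is one Frank–Wolfe step, and it is known not to be asymptotically optimal. We determine how much it can lose and what it optimizes instead. Consider Gaussian arms and finitely many convex hypotheses, and let $m+1$ be the smaller of the number of arms and the number of hypotheses. The worst ratio to the optimal sample complexity is exactly $m$. If the hypotheses tile the space, it lies between $\rho(m)=(1+\sqrt m)^2/(4\sqrt m)$ and $\sqrt2\,\rho(m)$. For combinatorial problems it is exactly $\rho(m)$, and the rule converges to a max-min fair allocation. With equal variances, this means that it asymptotically minimizes the largest expected number of draws of an arm, then the second largest, and so on.

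## 1 Introduction

The sample complexity of an Active Exploration problem is governed by a concave maximization over the proportions of draws [7]. Ménard [13] observed that two natural sampling rules perform one Frank–Wolfe step per round on this objective: the rule of Locatelli et al. [11] for Thresholding Bandits, and a Best Challenger rule for Best Arm Identification. Because the objective is not smooth, he left this greedy rule unanalyzed and proved the optimality of a lazy mirror ascent instead. In his experiments the greedy rule was nevertheless slightly the better of the two.

Later work showed that the greedy rule can miss the optimum, see Degenne et al. [5] and Liu et al. [10, Example 4]. Wang et al. [14] and Liu et al. [10] modified the iteration to repair it. The closest work to ours is by Lee et al. [9], who study the greedy step with Thompson exploration for Best Arm Identification. They prove optimality for two arms and, for Gaussian arms, an explicit upper bound of at most twice the characteristic time. We know of no guarantee for the unmodified rule in the general setting of [13].

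In this paper we ask: *what does the greedy rule optimize, and how much can it lose?* We find its exact worst-case loss in that general setting, with no assumption of bounded gradients. The loss drops from linear to square-root order when the hypotheses fill the space. For combinatorial problems we identify the limit of the rule at every instance. It is the max-min fair allocation of bandwidth sharing [2], applied to the variances of the empirical means.

Sections 1.1 and 1.2 recall the framework and the lower bound, and Section 1.3 explains where fairness comes from. Section 2 states the results and reduces them to a deterministic problem. Section 3 gives some numerical values. The extremal examples and the remaining proofs are in the appendices.

**Notation.** For $x\in\mathbb R_+^K$ and a set of arms $G$, put $x(G)=\sum_{a\in G}x_a$ and $|x|=\sum_a x_a$. We write $y^\pm=\max(\pm y,0)$ and $1/0=\infty$. For $\nu,\lambda\in\mathbb R^K$, $d(\nu,\lambda)$ is the vector with coordinates $(\nu_a-\lambda_a)^2/2$. Throughout, $L=\log(1/\delta)$.

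### 1.1 Problem description

We use the framework of [13]. There are $K\ge2$ arms, and arm $a$ returns independent $\mathcal N(\mu_a,1)$ samples. We are given a finite family $(\mathcal S_i)_{i\in\mathcal I}$ of at least two nonempty, pairwise disjoint, open convex subsets of $\mathbb R^K$. The unknown $\mu$ lies in one of them, $\mathcal S_{i(\mu)}$, which we call its *cell*. An algorithm is *$\delta$-correct* if, for every such $\mu$, it stops at an almost surely finite time $\tau_\delta$ and returns $i(\mu)$ with probability at least $1-\delta$.

After $t$ draws, $N(t)$ is the vector of counts and $\hat\mu(t)$ the vector of empirical means. We set
$$m=\min(K,|\mathcal I|)-1,\qquad \rho(m)=\frac{(1+\sqrt m)^2}{4\sqrt m}=\frac12+\frac{m+1}{4\sqrt m}.$$

### 1.2 Lower Bound

Let $\mathrm{Alt}(\nu)$ be the *closure* of the union of the sets $\mathcal S_i$ that do not contain $\nu$. Fix $\mu$ and define, for $x\in\mathbb R_+^K$,
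$$f(x)=\inf_{\lambda\in \mathrm{Alt}(\mu)}x\cdot d(\mu,\lambda).$$
This function is nondecreasing and positively homogeneous. It is also continuous. Indeed, it is upper semicontinuous as an infimum of linear functions, and if $x^k\to x$ then eventually $x^k\ge(1-\varepsilon)x$, so that $f(x^k)\ge(1-\varepsilon)f(x)$.

By [8, Lemma 1], for $\delta<1/2$ every $\delta$-correct algorithm with $\mathbb E_\mu[\tau_\delta]<\infty$ satisfies
$$f\big(\mathbb E_\mu[N(\tau_\delta)]\big)\ge(1-2\delta)\log\frac{1-\delta}{\delta}. \tag{1}$$
The right side is equivalent to $L$ as $\delta\to0$. The characteristic time is
$$T^\star=T^\star(\mu)=\min\{|x|: f(x)\ge1\}\in(0,\infty).$$
We fix a minimizer $p$, so $|p|=T^\star$ and $f(p)=1$. For every $\lambda\in\mathrm{Alt}(\mu)$, the vector $g=d(\mu,\lambda)$ then satisfies
$$p\cdot g\ge1,\qquad\text{hence}\qquad \max_a g_a\ge 1/T^\star. \tag{2}$$

### 1.3 Intuition: what does the greedy rule optimize?

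Suppose that we look for the best path in a graph whose edges are the arms. Each rival path $j$ differs from the best one on a set of edges $B_j$. As in Chen et al. [3], the condition $f(x)\ge1$ becomes linear in the variances $v_a=1/x_a$:
$$\sum_{a\in B_j}v_a\le\gamma_j\quad\text{for all }j,$$
where $\gamma_j$ is half the squared gap. These are the constraints of a network in which flows $a$ share links $j$ of capacity $\gamma_j$. An optimal algorithm minimizes $\sum_a1/v_a$, which is the *potential delay* of Massoulié and Roberts [12].

The greedy rule takes the most threatening rival and draws the least drawn arm of $B_j$, a step already present in the CLUCB algorithm [4]. At equilibrium, every flow should therefore be the largest one on some saturated link. This is the bottleneck condition that characterizes max-min fairness [2, Section 6.5]. We have to justify this picture, compare the two objectives, and handle general problems, where the rule is not known to reach any equilibrium.

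## 2 Frank–Wolfe Sampling

**Algorithm 1.** Draw each arm once. Then, for $t\ge K$, compute
$$\lambda(t)\in\operatorname*{arg\,min}_{\lambda\in\mathrm{Alt}(\hat\mu(t))}N(t)\cdot d(\hat\mu(t),\lambda),$$
and let $Z(t)$ be the minimum value.

- *Sampling rule.* If $\min_aN_a(t)<\sqrt t$, draw a least drawn arm (a *forced* draw). Otherwise draw $A_{t+1}\in\arg\max_a|\hat\mu_a(t)-\lambda_a(t)|$.
- *Stopping rule.* $\tau_\delta=\inf\{t\ge K: Z(t)\ge\beta(N(t),\delta)\}$.
- *Decision rule.* Return an $i$ that minimizes $\inf_{\lambda\in\mathcal S_i}N(\tau_\delta)\cdot d(\hat\mu(\tau_\delta),\lambda)$.

The vector $d(\hat\mu(t),\lambda(t))$ is a supergradient of the empirical objective, so an unforced draw is the Frank–Wolfe step of [13]. It has no learning rate and reuses the projection made for stopping. Ties are broken in any measurable way that does not depend on $\delta$. All the times $\tau_\delta$ are thus defined on one infinite run.

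We take for $\beta$ the threshold of [13, Proposition 1], with which the error probability is at most $\delta$ under any sampling rule. Beyond this, we only use that for some constant $C_K$,
$$L\le\beta(N(t),\delta)\le L+C_K\big(\log(1+L)+\log t\big). \tag{3}$$
The *price* of Algorithm 1 at $\mu$ is
$$R(\mu)=\limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{T^\star(\mu)\log(1/\delta)}.$$

**Theorem 1.** *Algorithm 1 is $\delta$-correct, and $R(\mu)\le m$ for every problem and every instance. For all values of $K$ and $|\mathcal I|$, the supremum of $R(\mu)$ over problems and instances equals $m$.*

In particular, the rule is asymptotically optimal whenever there are two arms or two answers. The worst examples rely on a promise that rules out part of $\mathbb R^K$. Most usual problems make no such promise.

**Assumption 1 (tiling).** The union of the $\mathcal S_i$ is dense in $\mathbb R^K$.

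**Theorem 2.** *Under Assumption 1,*
$$R(\mu)\le\sqrt2\,\rho(m)\qquad\text{and}\qquad\liminf_{\delta\to0}\frac{\tau_\delta}{L}\le\rho(m)\,T^\star\quad\text{almost surely}.$$
*For all values of $K$ and $|\mathcal I|$ there is a tiling, and an instance that also satisfies Assumption 2 below, for which $\tau_\delta/L\to\rho(m)T^\star$ almost surely and in mean.*

Under Assumption 1 the cell is a polyhedron (see Appendix B). We write it without redundant inequalities as
$$\mathcal S_{i(\mu)}=\{\lambda:\ h_j\cdot\lambda>c_j\ \text{ for all }j\in J\}.$$
Let $B_j$ be the support of $h_j$, $B=\bigcup_jB_j$, and $\gamma_j=(h_j\cdot\mu-c_j)^2/2$.

**Assumption 2 (combinatorial cell).** There are scales $\sigma_a>0$ such that the normals can be chosen with $h_{ja}\in\{0,\pm\sigma_a\}$ for all $j$ and $a$.

With $\sigma\equiv1$ this covers thresholding, best arm and top-$k$ identification, ranking, and finding the best set in any family, such as paths or matchings. General scales describe the same problems with known variances $\sigma_a^2$, after each arm is rescaled to unit variance.

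In the variables $v_a=\sigma_a/x_a$, $a\in B$, formula (7) below turns the condition $f(x)\ge1$ into
$$\sum_{a\in B_j}\sigma_av_a\le\gamma_j\quad\text{for all }j\in J. \tag{4}$$
Define $v^\circ$ by *progressive filling* [2]. Start from $v=0$ and raise all coordinates at the same speed. Whenever a constraint becomes tight, freeze the coordinates that it involves, and continue until all are frozen. By construction, each $a\in B$ has a *bottleneck*: a constraint $j$, tight at $v^\circ$, with $a\in B_j$ and $v_a^\circ=\max_{b\in B_j}v_b^\circ$. Set $x_a^\circ=\sigma_a/v_a^\circ$ on $B$ and $x_a^\circ=0$ elsewhere.

**Theorem 3.** *Under Assumptions 1 and 2:*

1. *Algorithm 1 satisfies $N(\tau_\delta)/L\to x^\circ$ almost surely and in mean. Moreover $R(\mu)=|x^\circ|/T^\star\le\rho(m)$.*
2. *Take any family of $\delta$-correct algorithms with $\mathbb E_\mu[\tau_\delta]<\infty$, and let $x\in[0,\infty]^K$ be a limit point of $\mathbb E_\mu[N(\tau_\delta)]/L$ as $\delta\to0$. If $x_a<x^\circ_a$ for some arm $a$, then $x_b>x_b^\circ$ for some arm $b$ with $x^\circ_b/\sigma_b\ge x_a^\circ/\sigma_a$. Consequently, once both are sorted in decreasing order, $(x^\circ_a/\sigma_a)_a$ is lexicographically at most $(x_a/\sigma_a)_a$.*

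Thus, with equal variances, no algorithm can save draws on one arm without spending more on an arm that the greedy rule already draws at least as often.

We can also say when the fair allocation minimizes the total. Two sets *cross* if they intersect and neither contains the other.

**Proposition 1.** *Under Assumptions 1 and 2, if no two supports $B_j$ cross, then $R=1$ on the whole cell. If two facets with crossing supports meet in a face of dimension $K-2$, then $R>1$ somewhere in the cell. In particular, for linearly independent normals, Algorithm 1 is asymptotically optimal on the whole cell if and only if no two supports cross.*

### 2.1 Reduction of Algorithm 1 to greedy paths

We remove the noise by passing to a fluid limit, as was done for other sampling rules in [1, 10].

A *path* is a map $n:[0,1]\to\mathbb R_+^K$ with nondecreasing coordinates and $|n(s)|=s$. Each coordinate is then 1-Lipschitz. Its *level* $\ell(s)=f(n(s))$ is continuous and nondecreasing.

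Arm $a$ *grows* at $s$ if $n_a(s)>0$ and $n_a$ is not constant on any neighborhood of $s$ in $[0,1]$. Whenever $n_a(s)>0$, arm $a$ grows at the time
$$r_a(s)=\min\{r: n_a(r)=n_a(s)\}\in(0,s],$$
which plays the role of its last draw before $s$.

The path is *greedy* if, whenever an arm $a$ grows at a time $s$, there is a *witness* $\lambda\in\mathrm{Alt}(\mu)$ for which $g=d(\mu,\lambda)$ satisfies
$$n(s)\cdot g=\ell(s),\qquad g_a=\max_bg_b. \tag{5}$$
The next statement is proved in Appendix D.

**Proposition 2 (Transfer).** *Let $C>0$.*

- (a) *If $\ell(1)\ge1/C$ on every greedy path, then each $\tau_\delta$ is almost surely finite and $\limsup_{\delta\to0}\mathbb E_\mu[\tau_\delta]/L\le C$.*
- (b) *If all greedy paths end at the same point $w$, with $f(w)>0$, then $N(\tau_\delta)/L\to w/f(w)$ almost surely and in mean.*
- (c) *If every greedy path has a time $s>0$ with $\ell(s)\ge s/C$, then $\liminf_{\delta\to0}\tau_\delta/L\le C$ almost surely.*

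### 2.2 Price of Algorithm 1

The upper bound of Theorem 1 follows from Proposition 2(a) and the next result. The idea is to compare $p$ with the *velocity* of the path, which avoids any question of convergence.

**Proposition 3 (Speed).** *On every greedy path, $\ell(s)\ge s/(mT^\star)$ for all $s$.*

*Proof.* Since $\ell$ is nondecreasing, $\ell(s)\ge\int_0^s\ell'$. It suffices to show that $\ell'(s)\ge1/(mT^\star)$ at each $s\in(0,1)$ where both $n$ and $\ell$ are differentiable.

Put $z=n'(s)$, so that $|z|=1$. An arm $a$ with $z_a>0$ grows at $s$. Let $\lambda^a$ be a witness and $g^a=d(\mu,\lambda^a)$. The function $r\mapsto n(r)\cdot g^a-\ell(r)$ is nonnegative and vanishes at $s$, so
$$z\cdot g^a=\ell'(s). \tag{6}$$

*Number of arms.* Let $y=z-\ell'(s)p$. If $y_a>0$, then $z_a>0$, and (2) and (6) give $y\cdot g^a\le0$. The coordinate $g^a_a$ is positive and maximal, hence $y_a\le\sum_by_b^-$. In particular at most $K-1$ coordinates of $y$ are positive. Since $y_b^-\le\ell'(s)p_b$,
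$$1-\ell'(s)T^\star=\sum_by_b\le(K-2)\sum_by_b^-\le(K-2)\,\ell'(s)T^\star.$$
Thus $\ell'(s)\ge1/((K-1)T^\star)$.

*Number of answers.* Assign each arm $a$ with $z_a>0$ to an index $i\ne i(\mu)$ such that $\lambda^a\in\overline{\mathcal S_i}$. The set $G$ of arms assigned to some one index has $z(G)\ge1/(|\mathcal I|-1)$. Its witnesses all minimize $n(s)\cdot d(\mu,\cdot)$ over the same convex set. By strict convexity they agree on every coordinate $b$ with $n_b(s)>0$, and in particular on $G$. So for $a,b\in G$ we have $g_b^a=g^b_b\ge1/T^\star$, by (2) and (5). Now (6) gives $\ell'(s)\ge z(G)/T^\star\ge1/((|\mathcal I|-1)T^\star)$. ∎

In a tiling each witness is a projection onto a half-space, and this upgrades the linear inequality (2) to a quadratic one. Summing these inequalities at a well-chosen time leads to Kantorovich's inequality, whose constant is $\rho(m)$ (Appendix B). For a combinatorial cell, an induction on the stages of the filling shows that there is only one greedy path (Appendix C).

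## 3 Numerical Values

The table gives the exact worst-case prices when there are at least as many answers as arms. All values come from the formulas above, not from simulation.

| $K$ | 2 | 3 | 4 | 10 | 101 |
|---|---|---|---|---|---|
| All problems | 1 | 2 | 3 | 9 | 100 |
| Combinatorial problems | 1 | 1.030 | 1.077 | 1.333 | 3.025 |

The experiments of [13] concern Best Arm Identification with four arms. The table shows that no four-armed combinatorial problem has an asymptotic loss above $8\%$. For the instance $\mu=(1,0.85,0.8,0.75)$ used there, $x^\circ\approx(177.8,177.8,69.6,39.0)$. This gives $|x^\circ|\approx464$, against $T^\star\approx463$.

## 4 Conclusion

The Frank–Wolfe rule always has a finite price, and the worst price is much smaller when the hypotheses fill the space. On combinatorial problems the rule is exactly optimal for a lexicographic criterion on the numbers of draws.

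One gap remains. For tilings that violate Assumption 2, we have the exact constant $\rho(m)$ for the almost sure lower limit of $\tau_\delta/L$, but we locate the worst value of $R$ only within a factor $\sqrt2$. We do not know whether the proportions of draws always converge in such tilings. Our results are also asymptotic and keep the forced exploration.

## A Examples

The first two examples prove the sharpness claims of Theorems 1 and 2. Each has $m+1$ arms, numbered $0,\dots,m$, and $m+1$ answers. To obtain a larger $K$, add coordinates on which no set depends. To obtain a larger $|\mathcal I|$, cut one alternative set with parallel hyperplanes, which leaves $\mathrm{Alt}(\mu)$ unchanged.

### A.1 Thresholding with a promise

Let $\mathcal S_0$ be the positive orthant. For $1\le a\le m$, let $\mathcal S_a$ be the open orthant in which exactly the coordinates $0$ and $a$ are negative. Take $\mu=(1-\varepsilon,1,\dots,1)$ with $0<\varepsilon<1$. Then
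$$f(x)=\tfrac12\Big((1-\varepsilon)^2x_0+\min_{1\le a\le m}x_a\Big),\qquad T^\star\le\frac2{(1-\varepsilon)^2}.$$

Consider a witness in $\overline{\mathcal S_a}$ at time $s$. It has $g_a\ge1/2$. For $b\neq a$ with $n_b(s)>0$, minimality forces $g_b=(1-\varepsilon)^2/2$ if $b=0$, and $g_b=0$ otherwise. So it can only be a witness for arm $a$, and then $n_a(s)=\min_{1\le b\le m}n_b(s)$.

It follows that the arms outside $\{1,\dots,m\}$ stay at zero. Applying the last equality at the times $r_a(1)$ shows that $n_a(1)=1/m$ for $1\le a\le m$. Proposition 2(b) gives $\mathbb E_\mu[\tau_\delta]/L\to2m$, so $R(\mu)\ge(1-\varepsilon)^2m$. Letting $\varepsilon\to0$ completes the proof of Theorem 1.

### A.2 Best Arm Identification

Consider finding the largest of $\sqrt m\,\mu_0,\mu_1,\dots,\mu_m$. This is Best Arm Identification in which one arm has variance $m$, so $\sigma=(\sqrt m,1,\dots,1)$. Choose $\mu$ with $\sqrt m\,\mu_0-\mu_a=\sqrt2$ for all $a\ge1$. The constraints (4) read $\sqrt m\,v_0+v_a\le1$. Hence $v^\circ\equiv1/(1+\sqrt m)$ and $|x^\circ|=\sqrt m\,(1+\sqrt m)^2$.

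The allocation $x_0=2m$, $x_a=2$ is feasible, so $T^\star\le4m$ and $|x^\circ|/T^\star\ge\rho(m)$. Theorem 3 gives equality and the convergence claimed in Theorem 2.

With equal variances, means $\mu_1>\mu_2\ge\dots\ge\mu_K$ and gaps $\Delta_a=\mu_1-\mu_a$, the filling gives
$$x^\circ_1=\frac4{\Delta_2^2},\qquad x_a^\circ=\frac4{2\Delta_a^2-\Delta_2^2}\quad(a\ge2).$$
The sum of these terms is the upper bound of Lee et al. [9]. For Algorithm 1 it is therefore the exact limit.

### A.3 Best set with equal variances

Suppose that $\sigma\equiv1$ and that every facet involves at most $k$ arms. If $j$ is a bottleneck of $a$, then $x_a^\circ\le k/\gamma_j\le kp_a$, so $R\le k$. This gives $R=1$ for thresholding, and $R\le2$ for top sets of a given size, rankings and matroid bases.

Larger supports can be as bad as unequal variances. Let the candidates be one set $C$ of $k$ arms and $k^2$ further singletons, that is, a path of $k$ edges in parallel with $k^2$ single edges. Here $m=k^2$. If $C$ is best and all $\gamma_j=1$, then $x^\circ\equiv k+1$ and $|x^\circ|=k(k+1)^2$. Taking $2k$ on each arm of $C$ and $2$ elsewhere is feasible and costs $4k^2$. So again $R=\rho(m)$.

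## B Proof of Theorem 2

For each $i\ne i(\mu)$, choose an open half-space that contains the cell and misses $\mathcal S_i$. By Assumption 1 the cell is dense in the intersection of these half-spaces. Both sets are open and convex, so they are equal. This gives the polyhedral description, with $|J|\le|\mathcal I|-1$. Assumption 1 also shows that $\mathrm{Alt}(\mu)$ is the union of the half-spaces $\{h_j\cdot\lambda\le c_j\}$. By the Cauchy–Schwarz inequality,
$$f(x)=\min_{j\in J}\frac{\gamma_j}{Q_j(x)},\qquad Q_j(x)=\sum_{a\in B_j}\frac{h_{ja}^2}{x_a}. \tag{7}$$

Fix a greedy path. For $s>0$ we have $\ell(s)>0$ by Proposition 3, so $n(s)$ is positive on $B$.

**Lemma 1.** *If $a$ grows at $s$, there is $j\in J$ with $a\in B_j$ such that*
$$\ell(s)\,Q_j(n(s))=\gamma_j,\qquad \frac{n_a(s)}{|h_{ja}|}=\min_{b\in B_j}\frac{n_b(s)}{|h_{jb}|}.$$

*Proof.* A witness $\lambda$ lies in some half-space $\{h_j\cdot\lambda\le c_j\}$ and minimizes $n(s)\cdot d(\mu,\cdot)$ over it. This gives the first equality. By the equality case of Cauchy–Schwarz, there is $\kappa>0$ with $|\mu_b-\lambda_b|=\kappa|h_{jb}|/n_b(s)$ whenever $n_b(s)>0$. The rest follows because $g_a$ is positive and maximal. ∎

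So $n$ vanishes outside $B$. The minimizer $p$ also vanishes outside $B$, and it is positive on $B$. From now on all arms are taken in $B$. Define
$$\varphi_a(s)=\frac{n_a(s)^2}{p_a}-\ell(s)n_a(s),\qquad D(s)=\sum_a\varphi_a(s)^-.$$
The set $O(s)=\{a:\varphi_a(s)>0\}$ consists of the overdrawn arms, those with $n_a(s)>\ell(s)p_a$.

**Lemma 2.** *For $s\in(0,1]$, the set $O(s)$ can be partitioned into $q\le m$ groups $G_1,\dots,G_q$, with times $s_1\le\dots\le s_q\le s$, such that*
$$n_a(s_k)=n_a(s)\ \text{ for }a\in G_k,\qquad\sum_{a\in G_k}\varphi_a(s)\le D(s_k).$$

*Proof.* We have $O(s)\ne B$, since otherwise $f(n(s))>\ell(s)f(p)=\ell(s)$. For each $a\in O(s)$, apply Lemma 1 at time $r_a=r_a(s)$, and group the arms according to the index $j$ obtained. There are at most $\min(K-1,|J|)\le m$ groups.

Take a group $G$ with index $j$, and attach to it the time $r=\max_{a\in G}r_a$. Then $n_a(r)=n_a(s)$ on $G$. The function $\theta(\cdot)=\min_{b\in B_j}n_b(\cdot)/|h_{jb}|$ is nondecreasing, so for $a\in G$,
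$$\theta(r)\le\frac{n_a(r)}{|h_{ja}|}=\frac{n_a(r_a)}{|h_{ja}|}=\theta(r_a)\le\theta(r).$$
Hence the numbers $u_b=\theta(r)|h_{jb}|/n_b(r)$ lie in $[0,1]$ and equal $1$ on $G$.

By (7) and Lemma 1, $Q_j(p)\le\gamma_j=\ell(r)Q_j(n(r))$. Multiplying by $\theta(r)^2$ gives $\sum_bu_b^2\varphi_b(r)\le0$, and therefore $\sum_{a\in G}\varphi_a(r)\le D(r)$. Finally, $\varphi_a(s)\le\varphi_a(r)$ on $G$ because $\ell$ is nondecreasing. Number the groups in the order of their times. ∎

**The constant $\rho(m)$.** The function $D$ is continuous and nonnegative, and $D(0)=0$. So it attains its maximum over $[0,1]$ at some $s>0$. At this time Lemma 2 gives
$$\sum_{a\in O(s)}\varphi_a(s)\le mD(s)=-m\sum_{a\notin O(s)}\varphi_a(s).$$
Put $U_a=1$ on $O(s)$ and $U_a=m$ elsewhere. The display says that $\sum_aU_an_a(s)^2/p_a\le\ell(s)\sum_aU_an_a(s)$.

Let $X$ be the mass of $n(s)$ on $O(s)$, and $Y=s-X$. By Cauchy–Schwarz and $|p|=T^\star$,
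$$(X+\sqrt m\,Y)^2\le T^\star\ell(s)\,(X+mY).$$
The inequality of arithmetic and geometric means gives the following case of Kantorovich's inequality:
$$4\sqrt m\,(X+Y)(X+mY)\le\big(\sqrt m(X+Y)+X+mY\big)^2=(1+\sqrt m)^2(X+\sqrt m\,Y)^2.$$
Together they yield $s=X+Y\le\rho(m)T^\star\ell(s)$. Proposition 2(c) gives the almost sure bound.

**The constant $\sqrt2\,\rho(m)$.** Apply Lemma 2 at $s=1$, and add a last group $G_{q+1}=B\setminus O(1)$. Write $\ell=\ell(1)$ and
$$X_k=\sum_{a\in G_k}n_a(1),\qquad P_k=p(G_k),\qquad M_k=P_k+\dots+P_{q+1}.$$

Let $k\le q$. At time $s_k$ the arms of $G_1,\dots,G_k$ already have their final values, so they satisfy $\varphi_a(s_k)\ge\varphi_a(1)>0$. Every other arm has $\varphi_a(s_k)^-\le\ell^2p_a/4$. By Cauchy–Schwarz and Lemma 2,
$$\frac{X_k^2}{P_k}-\ell X_k\le D(s_k)\le\frac{\ell^2M_{k+1}}4,\qquad\text{so}\qquad X_k\le\frac\ell2\Big(P_k+\sqrt{P_kM_k}\Big). \tag{8}$$
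The last inequality also holds for $k=q+1$, where it reads $X_{q+1}\le\ell P_{q+1}$.

We claim that, for any positive $P_1,\dots,P_{q+1}$,
$$\sum_{k=1}^{q+1}\sqrt{P_kM_k}\le V_qM_1,\qquad V_q=\sqrt2-1+\sqrt{(q+1)/2}.$$
This is true for $q=0$, since $V_0\ge1$. For $q\ge1$ put $\pi=P_1/M_1$. By induction, the sum divided by $M_1$ is at most
$$\sqrt\pi+(1-\pi)V_{q-1}\le V_{q-1}+\frac1{4V_{q-1}}\le V_q.$$
The last step holds because $V_q-V_{q-1}=\frac12\big(\sqrt{(q+1)/2}+\sqrt{q/2}\big)^{-1}$, and the sum of these two roots is at most $2V_{q-1}$.

Summing (8) over $k$, with $M_1=T^\star$ and $q\le m$, we get
$$1\le\frac{1+V_m}2\,T^\star\ell=\sqrt2\Big(\frac12+\frac{\sqrt{m+1}}4\Big)T^\star\ell\le\sqrt2\,\rho(m)\,T^\star\ell.$$
Proposition 2(a) gives the bound on $R(\mu)$. The matching example is in Appendix A.2. ∎

## C Proof of Theorem 3

**Part 1.** Fix a greedy path, and put $v_a(s)=\sigma_a\ell(s)/n_a(s)$ for $s>0$ and $a\in B$. By (7), $v(s)$ satisfies (4). Lemma 1 says that if $a$ grows at $s$, then $v_a(s)$ is the largest coordinate in some constraint that is tight at $v(s)$.

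We show that $v(s)=v^\circ$ for all $s>0$, by induction on the values of $v^\circ$ in increasing order. Let $\theta$ be one of these values, and $W=\{b:v^\circ_b<\theta\}$. Assume that $v_b(s)=v_b^\circ$ for all $b\in W$ and all $s>0$.

We first prove that
$$v_a(s)\ge\theta\qquad\text{for all }a\in B\setminus W\text{ and }s>0. \tag{9}$$
Suppose not, and let $r=r_a(s)$. Since $\ell$ is nondecreasing, $v_a(r)\le v_a(s)<\theta$. Let $j$ be the constraint given by Lemma 1 at time $r$. Every $b\in B_j\setminus W$, including $a$, has $v_b(r)\le v_a(r)<\theta\le v_b^\circ$. Every $b\in B_j\cap W$ has $v_b(r)=v^\circ_b$. Therefore
$$\gamma_j=\sum_{b\in B_j}\sigma_bv_b(r)<\sum_{b\in B_j}\sigma_bv_b^\circ\le\gamma_j,$$
a contradiction.

Now let $v_a^\circ=\theta$, and let $j$ be a bottleneck of $a$. On $B_j$ we have $v^\circ\le\theta$, so (9) and the induction hypothesis give $v(s)\ge v^\circ$ on $B_j$. The constraint $j$ is tight at $v^\circ$ and holds at $v(s)$. Hence $v_a(s)=v_a^\circ$, which completes the induction.

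Thus $n(s)=\ell(s)x^\circ$, and every greedy path ends at $x^\circ/|x^\circ|$. Since $f(x^\circ)=1$, Proposition 2(b) gives the convergence. The almost sure bound of Theorem 2 then gives $|x^\circ|\le\rho(m)T^\star$.

**Part 2.** By (1) and (7), the vector $v_a=\sigma_a/x_a$, $a\in B$, satisfies (4). If $x_a<x^\circ_a$, then $a\in B$ and $v_a>v_a^\circ$. A bottleneck of $a$ is tight at $v^\circ$, so it must contain an arm $b$ with $v_b<v_b^\circ\le v_a^\circ$. This is the first claim.

If $x\ne x^\circ$, let $\theta$ be the largest value of $x_a^\circ/\sigma_a$ among the arms where the two vectors differ. By the first claim, some arm $b$ has $x_b/\sigma_b>x_b^\circ/\sigma_b=\theta$. So $x/\sigma$ contains all the entries of $x^\circ/\sigma$ that exceed $\theta$, and at least one more entry above $\theta$. Its decreasing rearrangement is therefore lexicographically larger. ∎

## D Proof of Proposition 2

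**Exploration and concentration.** This step follows [7, 13]. Before time $T$ an arm is forced only while its count is below $\sqrt T$, so there are at most $K\sqrt T$ forced draws.

If $t\ge2K$ and $N_a(t)<\sqrt{t/2}$ for some $a$, then all draws chosen at times in $[t/2,t)$ are forced. For large $t$ this is impossible. Hence $\min_aN_a(t)\ge\sqrt{t/2}$ for all $t$ beyond a constant that depends only on $K$.

Let
$$\mathcal E_T=\big\{\|\hat\mu(t)-\mu\|_\infty\le T^{-1/10}\ \text{ for all }t\in[\sqrt T,T]\big\}.$$
For large $T$, the counts involved lie in $[T^{1/4}/\sqrt2,\,T]$. A union bound over arms and counts gives $\mathbb P_\mu(\mathcal E_T^c)\le2KT\exp(-T^{1/20}/3)$, which is summable. So, almost surely, $\mathcal E_T$ holds for all large $T$.

**Lemma 3.** *Let $T_k\to\infty$, and for each $k$ take a run that belongs to $\mathcal E_{T_k}$. Along a subsequence, the linearly interpolated maps $s\mapsto N(sT_k)/T_k$ converge uniformly to a greedy path $n$. Along this subsequence, $Z(t_k)/T_k\to\ell(s)$ whenever $t_k\le T_k$ and $t_k/T_k\to s>0$.*

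*Proof.* The Arzelà–Ascoli theorem gives a subsequence converging to a path $n$. For $t_k$ as stated, $\hat\mu(t_k)\to\mu$, so eventually $\mathrm{Alt}(\hat\mu(t_k))=\mathrm{Alt}(\mu)$. The triangle inequality in the Euclidean norm weighted by $N(t_k)$ then gives
$$\Big|\sqrt{Z(t_k)}-\sqrt{f(N(t_k))}\Big|\le\sqrt{t_k/2}\;\|\hat\mu(t_k)-\mu\|_\infty.$$
Since $f$ is continuous and homogeneous, $Z(t_k)/T_k\to\ell(s)$.

Suppose that $a$ grows at $s$. In any fixed rescaled window around $s$, arm $a$ receives a number of draws of order $T_k$, of which at most $K\sqrt{T_k}$ are forced. We can therefore choose $t_k\le T_k$ with $t_k/T_k\to s$ such that $A_{t_k+1}=a$ is unforced. With $g^k=d(\hat\mu(t_k),\lambda(t_k))$,
$$\max_bg^k_b=g_a^k\le\frac{Z(t_k)}{N_a(t_k)}\longrightarrow\frac{\ell(s)}{n_a(s)}<\infty.$$
So $\lambda(t_k)$ is bounded, which is why no assumption on the gradients is needed. Any of its limit points lies in $\mathrm{Alt}(\mu)$ and satisfies (5). ∎

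**(a)** Let $C<C'<C''$. For all large $T$ we have $Z(T)\ge T/C'$ everywhere on $\mathcal E_T$. Otherwise Lemma 3 would produce a greedy path with $\ell(1)\le1/C'$. With (3), this shows that $\tau_\delta$ is almost surely finite.

For small $\delta$, (3) also gives $\beta(N(T),\delta)\le T/C'$ for every $T\ge C''L$. So $\{\tau_\delta>T\}\subset\mathcal E_T^c$ for these $T$, and
$$\mathbb E_\mu\big[(\tau_\delta-C''L)^+\big]\le1+\sum_{T\ge C''L}\mathbb P_\mu(\mathcal E_T^c)=O(1). \tag{10}$$
Divide by $L$, let $\delta\to0$, and then let $C''\downarrow C$.

**(b)** By Lemma 3, almost surely $N(T)/T\to w$ and $Z(T)/T\to f(w)$. Since $Z(\tau_\delta)\ge L$, we get $\tau_\delta\to\infty$ and $\liminf\tau_\delta/L\ge1/f(w)$. The inclusion proved in (a), with $C=1/f(w)$, gives the matching upper limit. Hence $N(\tau_\delta)/L\to w/f(w)$ almost surely.

Convergence in mean follows, because $N_a(\tau_\delta)/L\le C''+(\tau_\delta/L-C'')^+$ and the last term tends to $0$ in mean by (10).

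**(c)** Fix a run that lies in $\mathcal E_T$ for all large $T$. Take $n$ and $T_k$ from Lemma 3, and $s>0$ with $\ell(s)\ge s/C$. For $t_k=\lfloor sT_k\rfloor$ we have $\lim Z(t_k)/t_k\ge1/C$. Given $C'>C$, define $\delta_k$ by $\log(1/\delta_k)=t_k/C'$. By (3), $\tau_{\delta_k}\le t_k=C'\log(1/\delta_k)$ for large $k$. Let $C'\downarrow C$. ∎

## E Proof of Proposition 1

**No crossing.** Here the optimality of the fair point is an instance of Fujishige's theory of polymatroids [6]. We give the short direct argument.

For each $\theta$, the set $W_\theta=\{a\in B:v^\circ_a\le\theta\}$ is a union of supports of bottlenecks. Since no two supports cross, the distinct maximal ones partition $W_\theta$. These constraints are tight at $v^\circ$, so every $v$ satisfying (4) has
$$\sum_{a\in W_\theta}\sigma_a(v_a-v_a^\circ)\le0.$$
The vector $\big((v_a^\circ)^{-2}\big)_{a\in B}$ is a nonnegative combination of the indicators of the sets $W_\theta$. By convexity of $v\mapsto1/v$,
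$$\sum_{a\in B}\frac{\sigma_a}{v_a}-\sum_{a\in B}\frac{\sigma_a}{v^\circ_a}\ge-\sum_{a\in B}\frac{\sigma_a(v_a-v_a^\circ)}{(v_a^\circ)^2}\ge0.$$
Hence $|x^\circ|=T^\star$, and $R=1$ by Theorem 3.

**Crossing.** Let $j,k$ be the two facets. A relative interior point of their common face lies on no other facet, and $h_j,h_k$ are linearly independent. For small $\theta>0$ we can therefore choose $\mu$ in the cell, near that point, with
$$\gamma_j=\theta\,\sigma(B_j),\qquad\gamma_k=\theta\,\sigma(B_k),$$
while the other $\gamma$'s stay bounded away from $0$. The filling gives $v^\circ=\theta$ on $W=B_j\cup B_k$, so $|x^\circ|\ge\sigma(W)/\theta$.

Define a competitor $v$ as follows:

- on $G=B_j\cap B_k$, take $\theta(1-\varepsilon/\sigma(G))$;
- on each of $G=B_j\setminus B_k$ and $G=B_k\setminus B_j$, take $\theta(1+\varepsilon/\sigma(G))$;
- on $B\setminus W$, take a small constant independent of $\theta$.

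For small $\theta$ this satisfies (4). Its cost is
$$\sum_{a\in B}\frac{\sigma_a}{v_a}=\frac{\sigma(W)-\varepsilon+O(\varepsilon^2)}{\theta}+O(1).$$
Choosing first $\varepsilon$ and then $\theta$ small gives $T^\star<|x^\circ|$, so $R(\mu)>1$ by Theorem 3.

Finally, if the normals are linearly independent, any two facets meet in a face of dimension $K-2$. This gives the equivalence. ∎
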